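# On Large-Alphabet Change Points via Learned Scores: Detection, Localization, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study change point detection when the distributions are unknown and the alphabet size $k$ may exceed the sample size. Suppose that changes of size $\varepsilon$ in total variation separate segments of lengths $m\le n$ in a sequence of length $N$. We show that all changes can be found with probability $1-\delta$ if and only if $m\gtrsim R\log(N/(m\delta))$, where
$$R=\frac1{\varepsilon^2}+\frac{k}{m\varepsilon^4}+\frac{k^2}{mn\varepsilon^4},$$
and that the minimax localization error is then of order $R$. We also settle the problem in Hellinger distance. One near-linear-time algorithm, whose only parameter is $\delta$, attains both answers. On $[0,1]^d$ the same algorithm attains the minimax localization error for Wasserstein changes between arbitrary laws ($d\ne4$) and for changes between Hölder densities. There its detection threshold is optimal up to adding $\log\log N$ to the logarithm.

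## 1 Introduction

Change point detection (CPD) asks for the times at which the law of a data stream changes. Streams of words, queries or quantized sensor readings take so many values that a segment often ends long before its distribution can be learned. Two such distributions can still be told apart from a sublinear number of samples [3, 5]. This raises two questions: how short can a segment be before its endpoints become undetectable, and how precisely can they be located?

For changes in a Gaussian mean, sharp detection thresholds are known in high dimension [17, 22], and sharp localization rates are known on the line [23]. For multinomial data with many categories there are consistent procedures [24], but to our knowledge the minimax rates have been open. The same is true for multivariate data when changes are measured in Wasserstein distance [6] or in the $L^2$ distance between densities [19]. Our contributions are as follows.

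1. **A Score Learned from Sublinear Samples.** Theorem 4.1 constructs a bounded function that separates two unknown distributions. Its signal-to-noise ratio loses no logarithmic factor, and its failure probability is exponentially small.

2. **Adaptive Segmentation.** Theorem 4.2 gives detection and localization guarantees for any number of change points. The algorithm is not told the segment lengths, the jump sizes, the distance or the smoothness.

3. **Minimax Rates.** Theorems 4.3 and 4.4 give upper and lower bounds in the four models of Table 1. On finite alphabets they match up to absolute constants. For $\beta$-Hölder densities and segments of length proportional to $N$, the required jump falls from the estimation rate $N^{-\beta/(2\beta+d)}$ used in [19] to the testing rate $N^{-2\beta/(4\beta+d)}$, up to a power of $\log\log N$.

4. **Sequential Detection.** Corollary 4.5 gives the optimal delay when the laws before and after the change are both unknown.

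## 2 Overview of the Segmentation Problem

Let $X_1,\dots,X_N$ be independent, and let $0=\tau_0<\tau_1<\dots<\tau_{K+1}=N$. We assume $X_i\sim P_j$ for $\tau_{j-1}<i\le\tau_j$, with $P_j\ne P_{j+1}$. The number $K\ge0$, the change points $\tau_1,\dots,\tau_K$ and the laws are unknown. Write $m_j$ and $n_j$ for the lengths of the shorter and the longer segment adjacent to $\tau_j$.

A *model* is a family of laws with a distance. Let $\mathcal C(m,n,\varepsilon)$, for $m\le n$ and $\varepsilon\le1$, be the class of sequences in which every change point has $m_j\ge m$, $n_j\ge n$ and $\mathrm{dist}(P_j,P_{j+1})\ge\varepsilon$. We want two things from an algorithm.

1. **(Reliable Detection)** It is *$\delta$-reliable* if, for every sequence in the class, with probability at least $1-\delta$ it returns exactly $K$ points and $\max_j|\hat\tau_j-\tau_j|\le m/3$.

2. **(Accurate Localization)** Each error $|\hat\tau_j-\tau_j|$ should be as small as possible.

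Both are governed by the quantity $R=R(m,n,\varepsilon)$ in Table 1.

**Table 1: Models and rates.**

| Laws | Distance | $R(m,n,\varepsilon)$ |
|---|---|---|
| all laws on $[k]$ | total variation | $\dfrac1{\varepsilon^2}+\dfrac{k}{m\varepsilon^4}+\dfrac{k^2}{mn\varepsilon^4}$ |
| all laws on $[k]$ | Hellinger, $\lVert\sqrt p-\sqrt q\rVert_2$ | $\dfrac1{\varepsilon^2}+\dfrac{k}{m\varepsilon^4}+\dfrac{k^2\min(k,n)}{mn^2\varepsilon^8}$ |
| all laws on $[0,1]^d$, $d\neq4$ | Wasserstein, $W_1$ | $\dfrac1{\varepsilon^2}+\dfrac{1}{m\varepsilon^{d}}+\dfrac{1}{mn\varepsilon^{2d}}$ |
| densities on $[0,1]^d$ with $C^\beta$ norm at most $\rho$, where $\rho>1$ | $L^1$ or $L^2$ | $\dfrac1{\varepsilon^2}+\dfrac{1}{m\varepsilon^{4+d/\beta}}$ |

The constants $c,C$ and those hidden in $\lesssim$ may change between lines. They are absolute, except that in the last two models they may depend on $d,\beta,\rho$. Appendix A discusses related approaches.

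## 3 Background and Definitions

### 3.1 Scores and Their Efficiency

**Definition 3.1.** A *score* is a function $g$ with values in $[-1,1]$. For laws $P,Q$ let
$$G=Pg-Qg,\qquad V=Pg^2+Qg^2,\qquad Z=\frac{G^2}{V+|G|},$$
with $0/0=0$. We call $Z$ the *efficiency* of $g$. Replacing $P,Q$ by empirical measures gives $\hat G,\hat V,\hat Z$.

By Bernstein's inequality, $O(1/Z)$ evaluations of $g$ suffice to tell $P$ from $Q$.

### 3.2 A Regularized Divergence

**Definition 3.2.** For laws $p,q$ on a finite set and $1\le\ell\le s$, let
$$J_s=\sum_x\frac{(p_x-q_x)^2}{p_x+q_x+1/s},\qquad \kappa_s=\sum_x\min(1,s^2q_x^2),\qquad I_{\ell,s}(p,q)=\min\Big\{\frac{\ell J_s}{s},\frac{\ell J_s^2}{\kappa_s}\Big\}.$$

The divergence $J_s$ discounts symbols that are too rare to appear in $s$ samples, and $\kappa_s$ is an effective alphabet size.

### 3.3 Learning a Score from Samples

**Definition 3.3.** Take independent *training* samples of size $2\ell$ from $p$ and from $q$, and an independent *pilot* sample of size $2s$ from $q$. Keep initial parts of the three samples whose lengths are independent Poisson variables of means $\ell,\ell,s$, truncated at the sample sizes. Let $U_x,U'_x,W_x$ be the counts of $x$ in these parts. The *learned score* is
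$$g(x)=w_x\,\frac{U_x-U'_x}{U_x+U'_x},\qquad w_x=\max\Big\{\frac \ell s,\frac1{1+W_x}\Big\}.$$

Because the training samples have equal size, the mean of the ratio has the sign of $p_x-q_x$ (ignoring truncation). The additional data of a long segment enter only through the weights, which damp its frequent symbols. This use of a pilot sample is a form of the flattening of Diakonikolas and Kane [9].

## 4 Using Learned Scores for Change Point Detection

### 4.1 Efficiency of the Learned Score

**Theorem 4.1.** *With probability at least $1-Ce^{-c\ell I_{\ell,s}(p,q)}$, the learned score has efficiency $Z\ge c\,I_{\ell,s}(p,q)$.*

The proof is in Section B.1. It rests on two exponential moment bounds for a single symbol (Lemma C.1).

### 4.2 Guarantees for an Arbitrary Sequence

Fix a finite family $\Phi$ of maps from the sample space to finite sets. On $[k]$ it consists of the identity. On $[0,1]^d$ it consists of the dyadic partitions of side $2^{-b}$, $0\le b\le2\log_2N$. Throughout, $\delta\le1/100$ and
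$$L(h)=\log\frac{|\Phi|N}{h\delta}.$$

A *window* consists of a width $h=4\ell$ with $\ell\in\{1,2,4,\dots\}$, a center $t\in h\mathbb Z$, a number $s\in\{\ell,2\ell,4\ell,\dots\}$, a side (left or right), and a map $\phi\in\Phi$. It has five blocks, which must lie in $(0,N]$:

- two validation blocks, $(t-2h,t-h]$ and $(t+h,t+2h]$;
- two training blocks, $(t-3h,t-2h]$ and $(t+2h,t+3h]$;
- a pilot block, made of the next $4s$ indices outward on the chosen side.

Its *span* is the open interval $(t-2h,t+2h)$. Its threshold is $\vartheta_h=3C_1L(h)/\ell$, where $C_1$ is the absolute constant of Lemma C.2.

**Algorithm 1.**

1. *Flag.* In each window, use only the even-indexed observations, mapped through $\phi$. Learn a score from the training and pilot blocks, and compute $\hat Z$ on the validation blocks. Flag the window if $\hat Z\ge\vartheta_h$.
2. *Select.* Visit the flagged windows in order of increasing width. Keep a span if it is disjoint from those already kept.
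3. *Refine.* For each kept span, with center $\hat t$, let $\hat m$ be the distance from $\hat t$ to the nearest of $0$, $N$ and the other kept centers. Let $h$ be the power of two in $(\hat m/16,\hat m/8]$, and let $t$ be a multiple of $h$ nearest to $\hat t$. If no window has this $(t,h)$, output $\hat t$. Otherwise take the one with the largest $\hat Z$. Let $g$ be its score composed with $\phi$, signed so that the left validation mean is the larger one. Let $\bar g$ be the average of the two validation means. Output
$$\hat\tau\in\operatorname*{arg\,max}_{t-h\le v\le t+h}\ \sum_{t-h<i\le v,\ i\text{ odd}}\big(g(X_i)-\bar g\big).$$

A window needs the counts of $O(h)$ symbols in three intervals. With a sorted list of occurrences for each symbol, the algorithm takes $O(|\Phi|N\log^3N)$ operations.

Let $p_j^\phi$ and $q_j^\phi$ be the laws of $\phi(X)$ on the shorter and the longer segment at $\tau_j$. Put
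$$I_j=\max_{\phi\in\Phi}\ \max_{m_j\le s\le n_j}I_{m_j,s}(p_j^\phi,q_j^\phi).$$
Call $\tau_j$ *strong* if $m_jI_j\ge C_0L(m_j)$, for a large absolute constant $C_0$. The endpoints $\tau_0$ and $\tau_{K+1}$ also count as strong.

**Theorem 4.2.** *For every sequence there is an event $\mathcal E$ of probability at least $1-\delta$ with the following properties.*

*(a) On $\mathcal E$, every kept span contains a change point.*

*(b) On $\mathcal E$, every strong change point $\tau_j$ is the only change point in some kept span. The center of that span is within $m_j/64$ of $\tau_j$.*

*(c) If $\tau_{j-1},\tau_j,\tau_{j+1}$ are strong, the estimate $\hat\tau_j$ from that span satisfies*
$$\mathbb P\big(\mathcal E,\ |\hat\tau_j-\tau_j|\ge r\big)\le3e^{-crI_j}\qquad\text{for all }r>0.$$

The proof is in Section B.2. Part (a) holds whatever the training and pilot blocks contain. The algorithm can therefore try long pilot blocks without knowing where the long segment ends.

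### 4.3 Minimax Rates

**Theorem 4.3.** *In each model of Table 1, suppose that $m\ge CR\,L(m)$. Then Algorithm 1, run with $\delta/2$, is $\delta$-reliable on $\mathcal C(m,n,\varepsilon)$. For every sequence in this class, every $j$ and every $r>0$,*
$$\mathbb P(|\hat\tau_j-\tau_j|\ge r)\le\delta+3e^{-cr/R}.$$

**Theorem 4.4.** *In each model of Table 1, let $m\le n\le N/4$ and $\varepsilon\le\varepsilon_0$. On finite alphabets let $k\ge k_0$. Here $\varepsilon_0$ and $k_0$ are constants.*

*(a) If any algorithm is $\delta$-reliable on $\mathcal C(m,n,\varepsilon)$, then $m\ge cR\log\frac N{m\delta}$.*

*(b) For every estimator $\hat\tau_1$, some sequence in $\mathcal C(m,n,\varepsilon)$ with $K\ge1$ has*
$$\mathbb P\big(|\hat\tau_1-\tau_1|\ge c\min(m,R)\big)\ge0.4.$$

The proofs are in Sections B.3 and B.4. On finite alphabets $|\Phi|=1$, so the two detection thresholds agree up to constants. On the cube $L(m)$ has an extra additive term of order $\log\log N$. This costs only a constant factor when $m\delta\le N/\log N$.

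The first term of $R$ is the error with known laws. The second is the cost of learning from the short segment. The third is the cost of not knowing which symbols are rare, even after seeing the long segment.

**Remark.** Take $m=n$. For a constant jump in total variation, detection becomes possible at $m\asymp k^{2/3}L(m)^{1/3}$, and the localization error is then of order $1+(k/m)^2$. For $W_1$ with $d\ge5$, jumps of order $m^{-3/(2d)}$ are detectable up to logarithms. This is well below the typical distance $m^{-1/d}$ between two empirical measures of the same density.

### 4.4 Sequential Detection

Let $N=4n$ and $m\le n$. Suppose there is either no change, or a single change of size at least $\varepsilon$ at some $\tau\in[n,N-m]$. A stopping rule has *delay $m$ at level $\delta$* if, with probability at least $1-\delta$, it does not stop in the first case and stops in $(\tau,\tau+m]$ in the second.

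**Corollary 4.5.** *Under the assumptions of Theorem 4.4, such a rule exists if $m\ge CR\,L(m)$, and only if $m\ge cR\log\frac{N}{m\delta}$.*

The proof is in Section B.5. In total variation the condition reads
$$m\gtrsim\frac{L(m)+\sqrt{(k+k^2/n)L(m)}}{\varepsilon^2}.$$

## 5 Conclusion and Future Work

A single quantity $R$ determines the detection threshold, the localization error and the sequential delay over large alphabets. Two small gaps remain on the cube. We do not show that the $\log\log N$ term is necessary. For $W_1$ with $d=4$, our upper bound has an extra factor $\log^4(1/\varepsilon)$ in the middle term of $R$. We have not optimized the constants or evaluated the algorithm numerically. Extending the rates to dependent observations is a natural next problem.

## A Approaches to Related Problems

**Nonparametric CPD.** Near-minimax rates are known when jumps between densities are measured in the supremum norm [20]. The $L^2$ theory of [19] also covers mixing data and gives limit laws, which we do not. Regularized discriminants [13] and trained classifiers [18] have been used for CPD before. Our selection step follows [2, 22], and refining a preliminary estimate locally is standard [23].

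**Two-sample testing.** A change at a known position is a two-sample problem. The condition $m\gtrsim R$ recovers the known testing rates in total variation [4, 5, 8, 9]. For $m=n$ it recovers those in Hellinger distance [7, 9] and for Hölder densities [1], and the exponent $2d/3$ for $W_1$ [10].

**Likelihood-free testing.** The closest work asks how large a batch must be in order to decide which of two sampled laws produced it. For $m=n$, the first and last rows of Table 1 coincide with the trade-offs found for that problem by Gerber and Polyanskiy [12]. Classifier-based tests that are near-optimal in the error probability appear in [11], and unequal reference samples are treated in [15]. In those problems the reference samples are labelled. Here their positions and lengths must be found from the data. To our knowledge, the Hellinger and Wasserstein rows have not appeared even in the labelled setting.

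**Lower bounds.** We combine Paninski's paired perturbations [21], the heavy and light symbols of [3, 9], the latent gamma variable of [14], and Lai's change-of-measure argument [16].

## B Proofs from Section 4

We repeatedly use that $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^{Y}\le e^{2\mathbb EY}$ for $0\le Y\le1$.

### B.1 Proof of Theorem 4.1

Let $\Gamma=\ell J_s/s$, so that $I_{\ell,s}\le\Gamma\le2$. The truncation in Definition 3.3 has an effect with probability at most $3e^{-\ell/3}$. We may therefore take all counts to be independent Poisson variables.

For each symbol with $p_x+q_x>0$ write
$$\lambda_x=p_x+q_x,\qquad \Delta_x=p_x-q_x,\qquad \eta_x=\Delta_x/\lambda_x,\qquad \mu_x=\ell\lambda_x,$$
$$\alpha_x=w_x\lambda_x\eta_x^2\min(1,\mu_x),\qquad \gamma_x=\frac{w_x^2\min(1,\mu_x^2)}\ell,\qquad \Gamma_x=\frac{\ell\Delta_x^2}{1+s\lambda_x}.$$
Let $\alpha=\sum_x\alpha_x$ and $\gamma=\sum_x\gamma_x$, and note that $\Gamma=\sum_x\Gamma_x$.

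**Step 1: the weights.** If $\mu_x>1$, then $w_x\ge\ell/s$ gives $\alpha_x\ge\Gamma_x$. If $\mu_x\le1$, then $\ell\alpha_x\le1$, and Jensen's inequality gives $\mathbb E\alpha_x\ge\ell\Delta_x^2/(1+sq_x)\ge\Gamma_x$. Thus $\mathbb Ee^{-\ell\alpha}\le e^{-\ell\Gamma/2}$, and $\alpha\ge\Gamma/4$ except with probability $e^{-\ell\Gamma/4}$.

If $p_x>2q_x$, then $\eta_x\ge1/3$, so $\gamma_x\le9\alpha_x$. For the other symbols, $\lambda_x\le3q_x$ and $\ell\gamma_x\le1$. Since
$$\mathbb E(1+W_x)^{-2}\le2\,\mathbb E\frac1{(W_x+1)(W_x+2)}\le\frac2{s^2q_x^2},$$
these symbols satisfy
$$\mathbb E\gamma_x\le\frac9\ell\min(1,\ell^2q_x^2)\Big(\frac{\ell^2}{s^2}+2\min\Big(1,\frac1{s^2q_x^2}\Big)\Big)\le\frac{27\ell}{s^2}\min(1,s^2q_x^2).$$
Their contribution to $\gamma$ is therefore at most $54\ell\kappa_s/s^2+\Gamma$, except with probability $e^{-\ell\Gamma}$. We may thus condition on weights for which
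$$\alpha\ge\Gamma/4,\qquad\gamma\le13\alpha+54\ell\kappa_s/s^2.\tag{1}$$

**Step 2: the gap.** Put $B_x=U_x+U'_x$ and $\hat\eta_x=(U_x-U_x')/B_x$. These are distributed as in Lemma C.1, and $\ell G=\sum_xw_x\mu_x\eta_x\hat\eta_x$. Lemma C.1(i) and concavity of $y\mapsto y^{w_x}$ give $\mathbb Ee^{-\ell G/24}\le e^{-\ell\alpha/192}$. Hence $G\ge\alpha/16$ except with probability $e^{-\ell\alpha/384}$.

**Step 3: the second moment.** Let $e_x=\hat\eta_x-\eta_x\mathbf 1\{B_x\ge1\}$. Then $V\le2V_1+2V_2$, where
$$V_1=\sum_xw_x\lambda_x\eta_x^2\mathbf 1\{B_x\ge1\},\qquad V_2=\sum_xw_x^2\lambda_xe_x^2.$$
If $\mu_x>1$, the term of $V_1$ is at most $\alpha_x$. Otherwise it is at most $1/\ell$ and has mean at most $\alpha_x$. So $\mathbb Ee^{\ell V_1}\le e^{2\ell\alpha}$. Lemma C.1(ii) and concavity give $\mathbb Ee^{\ell V_2/32}\le e^{2\ell\gamma}$. Except with probability $2e^{-\ell\alpha}$, we obtain $V_1\le3\alpha$ and $V_2\le32(2\gamma+\alpha)$.

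Together with (1), this gives $G\ge\Gamma/64$ and $V\lesssim G+\ell\kappa_s/s^2$. Therefore
$$Z\gtrsim\min\Big\{\Gamma,\frac{\Gamma^2s^2}{\ell\kappa_s}\Big\}=I_{\ell,s}.$$
The total failure probability is at most $Ce^{-c\ell\Gamma}$. ∎

### B.2 Proof of Theorem 4.2

**Step 1: validation.** Consider the windows in which each validation block lies within a single segment. The score of such a window is independent of these blocks. Let $Z$ be its efficiency for their two laws, and apply Lemma C.2 with $x=3L(h)$.

There are at most $2|\Phi|(N/h)^2$ windows of width $h$, and $h\le N/6$. The total failure probability is at most $16\delta^3\sum_hh/N\le\delta/2$.

**Step 2: efficient windows exist.** Fix a strong change point $\tau_j$. Since $I_j\le2$, we have $m_j\ge1024$ when $C_0$ is large. Call $(t,h)$ *suitable* if $h$ is a power of two in $[m_j/256,m_j/7]$, $t\in h\mathbb Z$, and $|t-\tau_j|\le h$. There are at most 18 suitable pairs.

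Let $\phi$ and $s$ attain $I_j$. For a suitable pair, let $s'$ be the largest element of $\{\ell,2\ell,\dots\}$ that is at most $\ell s/m_j$. Take the window with parameters $t,h,s',\phi$ and with the pilot on the longer side. Since $4h\le4m_j/7$ and $4s'\le n_j/7$, all its blocks lie in the correct segments.

We have $s/2048\le s'\le s$, $J_{s'}\ge(s'/s)J_s$ and $\kappa_{s'}\le\kappa_s$. Hence $I_{\ell,s'}\gtrsim I_j$. By Theorem 4.1, the window has $Z\ge c_1I_j$ except with probability $Ce^{-cm_jI_j}$, where $c_1$ is absolute.

For large $C_0$, the failure probabilities at $\tau_j$ sum to at most $\delta m_j/(2N)$, and $c_1I_j\ge16\vartheta_h$ for every suitable width. Let $\mathcal E$ be the event that nothing fails in Steps 1 and 2. Since $\sum_jm_j\le N$, we have $\mathbb P(\mathcal E)\ge1-\delta$. This event does not depend on the odd-indexed observations.

**Step 3: parts (a) and (b).** If a span contains no change point, its window has $Z=0$. By Lemma C.2(ii) it is not flagged. This proves (a).

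For a strong $\tau_j$, choose a suitable pair with $h\le m_j/128$. The window of Step 2 is flagged, by Lemma C.2(i). Its span therefore meets a kept span of a window of width at most $h$, possibly itself. That kept span lies within $7h<m_j$ of $\tau_j$. By (a) it contains $\tau_j$, and it contains no other change point. Its center is within $2h\le m_j/64$ of $\tau_j$. This proves (b).

**Step 4: part (c).** By (a) and (b), the kept centers or endpoints belonging to $\tau_{j-1},\tau_j,\tau_{j+1}$ are consecutive, and $|\hat m-m_j|\le m_j/32$. The refinement step thus uses
$$m_j/17\le h\le m_j/7,\qquad |t-\tau_j|\le h/2+m_j/64\le h.$$
This pair is suitable. The window chosen by the algorithm has $\hat Z\ge c_1I_j/4$, and so $Z\ge c_1I_j/16\ge\vartheta_h$. By Lemma C.2(i), its score is signed correctly, so that $G>0$, and $\bar g$ is within $G/8$ of the midpoint of the true means.

Condition on the even observations and the auxiliary randomness. For odd $i$ in $(\tau_j,t+h]$, the variables $Y_i=g(X_i)-\bar g$ are independent. They have mean at most $-G/4$ and variance at most $V$, and $|Y_i-\mathbb EY_i|\le2$. With $\theta=G/(8(V+G))$,
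$$\mathbb Ee^{\theta Y_i}\le e^{-\theta G/4+\theta^2V}\le e^{-Z/64}.$$

If $\hat\tau_j\ge\tau_j+r$, then an initial partial sum of at least $(r-1)/2$ of these variables is nonnegative. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-(r-1)Z/128}$. The event $\hat\tau_j\le\tau_j-r$ is symmetric. Since $c_1I_j/16\le Z\le2$, part (c) follows. ∎

### B.3 Proof of Theorem 4.3

**Lemma B.1.** *In each model, suppose a change of size at least $\varepsilon$ has adjacent segments of lengths $m\le n$, with $m\ge CR(m,n,\varepsilon)$. Then its value $I=I_j$ satisfies $1/I\lesssim R(m,n,\varepsilon)$.*

*Proof.* For any $\phi\in\Phi$ with $k$ values and any $s\in[m,n]$,
$$\frac1I\le\frac s{mJ_s}+\frac{\kappa_s}{mJ_s^2},\qquad\kappa_s\le\min(k,s).\tag{2}$$

*Total variation.* Cauchy–Schwarz gives $J_s\ge4\varepsilon^2/(2+k/s)$. If $k\le n$, take $s=\max(m,k)$, so that $J_s\gtrsim\varepsilon^2$. Otherwise take $s=n$, so that $J_s\gtrsim n\varepsilon^2/k$. In both cases (2) gives the claim, without using $m\ge CR$.

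*Hellinger.* Let $D=\sum_x\Delta_x^2/\lambda_x\ge\varepsilon^2$. Cauchy–Schwarz gives
$$D^2\le J_s\sum_x\eta_x^2(\lambda_x+1/s)\le J_s(D+k/s),$$
so $J_s\ge\varepsilon^4/(\varepsilon^2+k/s)$. If $k/\varepsilon^2\le n$, take $s=\max(m,k/\varepsilon^2)$, so that $J_s\ge\varepsilon^2/2$. Otherwise take $s=n$, so that $J_s\ge n\varepsilon^4/(2k)$. Again (2) gives the claim.

*Wasserstein.* Let $t_b$ be the total variation distance on the partition of side $2^{-b}$. The first case, with $k=2^{bd}$, yields
$$t_b\lesssim I^{1/2}+\Big(\frac{2^{bd}I}m\Big)^{1/4}+\Big(\frac{2^{2bd}I}{mn}\Big)^{1/4}.$$
The dyadic transport bound [25] states that $W_1\lesssim2^{-b_0}+\sum_{b\le b_0}2^{-b}t_b$ for every $b_0$. Take $2^{-b_0}$ to be a small constant multiple of $\varepsilon$. These partitions belong to $\Phi$ because $N\ge C\varepsilon^{-2}$. For $d\ne4$, summation gives
$$\varepsilon\lesssim I^{1/2}+\Big(\frac Im\Big)^{1/4}\max(1,\varepsilon^{1-d/4})+\Big(\frac I{mn}\Big)^{1/4}\max(\varepsilon^{-1/2},\varepsilon^{1-d/2}).$$
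Since $n\ge m\ge\varepsilon^{-2}$,
$$\frac1I\lesssim\varepsilon^{-2}+\frac{\varepsilon^{-4}+\varepsilon^{-d}}m+\frac{\varepsilon^{-6}+\varepsilon^{-2d}}{mn}\lesssim R.$$
For $d=4$ the middle sum has order $b_0$, which produces the factor mentioned in Section 5.

*Hölder.* Let $f$ be the difference of the densities, so that $\|f\|_2\ge\varepsilon$ for either distance. Let $\Pi$ average over dyadic cells of side $u$. For small $u$ we have the known estimate [1]
$$\|\Pi f\|_2\ge c\|f\|_2-Cu^\beta .$$
To verify it, group the cells into cubes of side $au$, where $a>\beta$ is a fixed power of two. On each cube, $f$ is within $Cu^\beta$ of a polynomial of degree less than $a$. Averaging is injective on such polynomials: in one variable, zero mean on $a$ disjoint intervals forces $a$ roots, and this tensorizes. Equivalence of norms and scaling give the estimate.

Take $u$ to be a small constant multiple of $\varepsilon^{1/\beta}$, and let $k=u^{-d}$. This partition belongs to $\Phi$ because $N^2\ge C\varepsilon^{-4-d/\beta}$. Then $k\sum_x\Delta_x^2\gtrsim\varepsilon^2$ and $p_x,q_x\le\rho/k$. Hence
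$$J_m\gtrsim\varepsilon^2\min(1,m/k),\qquad\kappa_m\lesssim k\min(1,m/k)^2,$$
and (2) with $s=m$ gives $1/I\lesssim\varepsilon^{-2}+k/(m\varepsilon^4)$. ∎

**Proof of Theorem 4.3.** The function $R$ is nonincreasing in $m$ and $n$. By Lemma B.1, every change point has $I_j\ge c/R$ and is strong. Theorem 4.2 gives the correct number of estimates and the tail bound. For reliability, take $r=m/3$ and sum over the $K\le N/m$ change points. For large $C$ we have $3(N/m)e^{-cm/(3R)}\le\delta/2$. ∎

### B.4 Proof of Theorem 4.4

Given a random pair of laws $(P,Q)$ and a length $N'\le8n$, let $\mathbb P_A$ be the marginal law of $N'$ conditionally independent observations. Those with indices in $A$ come from $P$, and the others come from $Q$.

**Lemma B.2.** *Under the assumptions of Theorem 4.4, there is a random pair $(P,Q)$ in the model such that $\mathrm{dist}(P,Q)\ge\varepsilon$ with probability at least $0.98$, and*
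$$\mathrm{KL}(\mathbb P_{A'}\|\mathbb P_A)\le\frac{C|A'\setminus A|}R\qquad\text{whenever }A\subseteq A',\ |A'|\le2m.$$
*Either $Q$ is deterministic, or the pair has two versions such that laws from different versions are always at distance at least $\varepsilon$.*

*Proof.* An observation will be a label $Y_i$ together with a bit $\zeta_i\in\{\pm1\}$. Labels have the same law under $P$ and $Q$. Under $Q$ the bit is uniform and independent of the label.

Reveal side information $\mathcal Y$ that includes all labels and whose law does not depend on $A$. This can only increase the divergence. Given $\mathcal Y$, the bits in $A$ have the same law under $\mathbb P_A$ and $\mathbb P_{A'}$, and the bits outside $A'$ are uniform under both. A bit of mean $z$ has divergence at most $z^2$ from a uniform bit. By the chain rule, it suffices to prove that
$$F:=\mathbb E\big(\mathbb E[\zeta_i\mid\mathcal Y,\zeta_S]\big)^2\lesssim1/R\tag{3}$$
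when $|S|\le2m$, $i\notin S$, and the observations in $S\cup\{i\}$ come from $P$.

**A uniform prior.** Let the labels be uniform on a set divided into $k'$ cells of equal probability. Give each cell an independent uniform sign $\sigma$. Under $P$, the bit at label $y$ has mean $\sigma\eta(y)$, for a fixed function $0\le\eta(y)\le\eta\le1$. Clearly $F\le\eta^2$.

Suppose $a$ labels of $S$ lie in the cell of $Y_i$, and let $\nu_\pm$ be the laws of their bits given $\sigma=\pm1$. The mean square of the posterior mean of $\sigma$ is
$$\sum\frac{(\nu_+-\nu_-)^2}{2(\nu_++\nu_-)}\le\sum(\sqrt{\nu_+}-\sqrt{\nu_-})^2\le2a\eta^2,$$
by subadditivity of the squared Hellinger distance. Since $\mathbb Ea\le2m/k'$,
$$F\le\min\{\eta^2,\,4m\eta^4/k'\}.\tag{4}$$

On $[k]$, take $k'=\lfloor k/2\rfloor$ labels and $\eta(y)\equiv2\varepsilon$. Both the total variation and the Hellinger distance are then at least $\varepsilon$. This proves (3) whenever the third term of $R$ is at most a constant times the second.

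In the Hölder model, the label is a point of $[0,\frac12]\times[0,1]^{d-1}$, and the bit says whether it is translated to the other half of the cube. Use dyadic cells of side $u$. On each cell let $\eta(y)$ be $\eta$ times a rescaled smooth bump $\psi$, supported in the interior, with $0\le\psi\le1$. Take $\eta=\varepsilon/\int\psi$, and let $u$ be a large constant multiple of $\varepsilon^{1/\beta}$. Then $P$ lies in the Hölder ball, its $L^1$ distance from $Q$ is $\varepsilon$, and $k'\asymp\varepsilon^{-d/\beta}$. So (4) proves (3).

**A prior with decoys.** Put $\omega=6000\varepsilon$ for total variation and $\omega=6000\varepsilon^2$ for Hellinger distance, so that $\omega\le1$. By the previous case we may assume $k\ge n$ in the first model and $k\ge n\omega$ in the second. In both, $n\omega\le k$.

Take one label of weight 2 and $\lfloor k/4\rfloor-1$ further labels. Each further label is independently

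- a *signal*, of weight $\omega/k$, with probability $1/2$;
- a *decoy*, of weight $1/n$, with probability $\pi=\min(k,n)/(2k)$;
- of weight zero otherwise.

Let $\Lambda\ge2$ be the total weight, and draw labels in proportion to their weights $\lambda_y$. Under $P$, each signal label always carries the same bit, an independent uniform sign. All other bits are uniform. This uses at most half of the alphabet, so there are two versions with disjoint supports.

We have $\mathbb E\Lambda\le3$. For $k\ge k_0$, with probability at least $0.98$ there are at least $k/10$ signals and $\Lambda\le300$. The signals then have total probability at least $\omega/3000$. The total variation distance and the squared Hellinger distance are at least half of this, as required.

Let $\mathcal Y$ consist of the labels and a variable $T$. Given the weights, $T$ is independent of everything else and has the gamma law with shape $N'$ and rate $\Lambda$. If $N_y$ is the count of label $y$, the likelihood of the weights is proportional to $\prod_y\lambda_y^{N_y}e^{-\lambda_yT}$. The types of the labels therefore remain independent given $\mathcal Y$.

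Let $v_y$ be the posterior probability that $y$ is a signal. Comparing with the decoy type and using $n\omega\le k$ gives
$$v_y\le\bar v:=\frac1{2\pi}\Big(\frac{n\omega}k\Big)^2e^{T/n}\qquad\text{whenever }N_y\ge2.$$

Let $y=Y_i$, and let $a$ be its number of occurrences in $S$. The conditional mean of $\zeta_i$ vanishes unless $a\ge1$ and those $a$ bits agree. For $a\ge1$, its mean square given $\mathcal Y$ is
$$\frac{2(v_y/2)^2}{v_y/2+(1-v_y)2^{-a}}\le v_y^2\,2^{a-1}\le\bar v\,v_y\,(2^a-1).$$
By the definition of $v_y$,
$$F\le\mathbb E\big[\bar v\,\mathbf 1\{Y_i\text{ is a signal}\}\,(2^a-1)\big].$$

Now condition on the types. Then $T$ is independent of the labels, and $\mathbb Ee^{T/n}\le(1-\frac1{2n})^{-8n}\le256$. The label $Y_i$ is a signal with probability at most $\omega$. Given such a label,
$$\mathbb E(2^a-1)\le(1+\omega/k)^{2m}-1\lesssim m\omega/k.$$
Consequently
$$F\lesssim\frac{mn^2\omega^4}{k^2\min(k,n)}.$$
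In both models this is the reciprocal of the third term of $R$, up to a constant. Choosing whichever of the two priors gives the smaller bound proves (3).

**The Wasserstein model.** If $\varepsilon^{-2}$ is the largest term of $R$, use the uniform prior with one label and $\eta=2\varepsilon$, placing the two symbols at distance 1. Otherwise use the total variation construction with a fixed small jump $\varepsilon_1$, on a grid of $k\asymp\varepsilon^{-d}$ points with spacing $\varepsilon/\varepsilon_1$. On this grid $W_1\ge(\varepsilon/\varepsilon_1)\mathrm{TV}$, and $1/F\gtrsim k/m+k^2/(mn)\gtrsim R$. ∎

**Proof of Theorem 4.4.** Cut $(0,N]$ into regions of lengths between $4n$ and $8n$. In each region draw an independent pair $(P,Q)$ from Lemma B.2, alternating between the two versions if $Q$ is random. Let $\mathbb P_0$ be the marginal law when every observation comes from the $Q$ of its region. Every realization of this sequence lies in $\mathcal C(m,n,\varepsilon)$.

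*(a)* Choose at least $N/(4m)$ disjoint intervals $A_b$ of length $m$, each at distance at least $n$ from the ends of its region. Let $\mathbb P_b$ be obtained by using $P$ on $A_b$. The resulting sequence lies in the class with probability at least $0.98$.

Let $E_b$ be the event that the output matches the change points of hypothesis $b$ in number, and in position to within $m/3$. The sorted change point vectors of two such hypotheses differ by at least $m$ in some coordinate, so these events are disjoint. Each is an error under $\mathbb P_0$. Hence some $b$ has $\mathbb P_0(E_b)\le4m\delta/N$, while $\mathbb P_b(E_b)\ge1/2$. Lemma B.2 and data processing give
$$\frac{Cm}R\ge\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\ge\frac12\log\frac N{4m\delta}-\log2\ge\frac14\log\frac N{m\delta},$$
where the last step uses $N/(m\delta)\ge400$.

*(b)* Let $r=\lfloor\min(m,cR)\rfloor$, which is at least 1 for small $\varepsilon_0$. In the first region, use $P$ either on $(0,m]$ or on $(0,m+r]$. For small $c$, Lemma B.2 and Pinsker's inequality show that the two marginal laws are within $0.1$ in total variation. Under one of them the estimator errs by at least $r/2$ with probability at least $0.45$. Discarding the pairs at distance less than $\varepsilon$ costs at most $0.02$. ∎

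### B.5 Proof of Corollary 4.5

Stop as soon as all blocks of some flagged window have been observed. By Step 1 of Section B.2, except with probability $\delta/2$ this does not happen at or before the change, or at all if there is no change. Apply Step 2 of that section and Lemma B.1 to the $n$ observations before the change and the $m$ after it, with the pilot on the left. Except with a further probability $\delta/2$, a flagged window ends by time $\tau+m$.

For the converse, repeat the proof of Theorem 4.4(a) with one region, and let $E_b$ be the event of stopping in $A_b$. These events are disjoint, and each is a false alarm under $\mathbb P_0$. The event $E_b$ depends only on the data up to the end of $A_b$. Its probability under $\mathbb P_b$ is therefore the same as under a permanent change at the start of $A_b$, which is at least $1/2$. ∎

## C Additional Technical Results

**Lemma C.1.** *Let $B\sim\mathrm{Poisson}(\mu)$. Given $B$, let $\hat\eta$ be the average of $B$ independent signs of mean $\eta$, with $\hat\eta=0$ if $B=0$. Put $e_0=\hat\eta-\eta\mathbf 1\{B\ge1\}$. Then*

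*(i) $\mathbb E\exp(-\mu\eta\hat\eta/24)\le\exp\big(-\mu\eta^2\min(1,\mu)/192\big)$;*

*(ii) $\mathbb E\exp(\mu e_0^2/32)\le\exp\big(2\min(1,\mu^2)\big)$.*

*Proof.* We use the Poisson tail bound $\mathbb P(B\le\mu/2)\le e^{-\mu/8}$.

*(i)* Put $\theta=\mu/24$ and $y=\theta\eta^2$. For $b\ge\max(1,\theta)$, Hoeffding's lemma gives
$$\mathbb E[e^{-\theta\eta\hat\eta}\mid B=b]\le e^{-y+\theta y/(2b)}\le e^{-y/2}.$$
If $\mu\le24$, this covers every $b\ge1$, and $y\le1$. The expectation is then at most
$$1-(1-e^{-\mu})(1-e^{-y/2})\le e^{-y\min(1,\mu)/8}.$$

Now let $\mu>24$. For $b\ge1$, convexity bounds the conditional expectation by its value at $b=1$, which is at most $\cosh(\theta\eta)$. This bound also holds for $b=0$. Thus
$$e^{y/2}\,\mathbb Ee^{-\theta\eta\hat\eta}\le1+e^{-\mu/8}\big(e^{\theta\eta^2/2}\cosh(\theta\eta)-1\big).$$
The bracket is a power series in $\eta^2$ with nonnegative coefficients and no constant term, so it is at most $\eta^2e^{3\theta/2}$. The right side is therefore at most $1+\eta^2e^{-\mu/16}\le1+y/4$. The expectation is at most $e^{-y/4}$.

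*(ii)* Always $e_0^2\le4\cdot\mathbf 1\{B\ge1\}$. For $\mu\le1$ the expectation is at most $1+\mu(e^{\mu/8}-1)\le1+\mu^2$. For $\mu>1$, the event $B\le\mu/2$ contributes at most 1. On its complement $\mu e_0^2\le2Be_0^2$, and $\sqrt B\,e_0$ is conditionally 1-sub-Gaussian. That event contributes at most $(1-1/8)^{-1/2}$. The sum is less than $e^2$. ∎

**Lemma C.2.** *There is an absolute constant $C_1$ with the following property. Fix a score $g$, and let $\hat P,\hat Q$ be the empirical measures of $2\ell$ independent observations from each of $P,Q$. Put $E=|\hat Pg-Pg|+|\hat Qg-Qg|$. For every $x>0$, with probability at least $1-8e^{-x}$:*

*(i) if $Z\ge C_1x/\ell$, then $E\le|G|/4$ and $\hat Z\ge Z/4$;*

*(ii) if $\hat Z\ge C_1x/\ell$, then $Z\ge\hat Z/4$.*

*Proof.* Let $u=x/\ell$. Apply Bernstein's inequality to $g$ and $g^2$ under both laws. With the stated probability,
$$E\le C(\sqrt{Vu}+u),\qquad\hat V\le2V+Cu,\qquad V\le2\hat V+Cu.$$
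If $Z\ge C_1u$, then $|G|\ge C_1u$ and $G^2\ge C_1Vu$. For large $C_1$ this gives $E\le|G|/4$ and $\hat V\le2V+|G|/2$. Hence
$$\hat Z\ge\frac{9G^2/16}{2V+7|G|/4}\ge\frac Z4.$$
The three bounds also imply $E\le C(\sqrt{\hat Vu}+u)$. The same argument with the empirical and population quantities exchanged proves (ii). ∎
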